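# Truck and Trailer Routing with Satellite Depots: NP-Hardness Below 1 + ln 2, and a Θ(log Q) Threshold for Asymmetric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single truck and trailer routing problem with satellite depots (STTRPSD) asks for a tour of a trailer through parking places, together with truck trips of capacity $Q$ that serve the customers and return to the parked trailer. We study its approximability when the number of parking places is part of the input. With symmetric metric costs, unit demands, and any sufficiently large constant $Q$, we prove that it is NP-hard to approximate within $1+\ln 2-\varepsilon\approx1.693$. The same holds for the multidepot vehicle routing problem, so both are harder to approximate than the metric traveling salesman problem unless P = NP. The bound persists when the algorithm may use a truck of any larger constant capacity. In that form it is best possible for the multidepot problem. With asymmetric metric costs and large constant $Q$, both problems are NP-hard to approximate within $(1-\varepsilon)\ln Q$, and we give a randomized $O(\log Q)$-approximation algorithm for arbitrary integer demands. Finally, unless NP = coNP, branch-and-cut trees of polynomial size whose cuts have short certificates leave a gap above 40% on some symmetric instances.

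*Keywords:* truck and trailer routing problem; multidepot vehicle routing; hardness of approximation; approximation algorithms; branch-and-cut

## 1. Introduction

In the single truck and trailer routing problem with satellite depots (STTRPSD), a truck tows a trailer from a main depot to some of the available parking places, called satellites. This tour is the first-level trip. The customers are served on second-level trips, which the truck makes alone. Each of these must respect the truck capacity and end at the satellite where the trailer was left. The problem was studied heuristically by Villegas et al. (2010) and belongs to the family introduced by Chao (2002). Without the first-level trip it becomes the multidepot vehicle routing problem (MDVRP).

Belenguer et al. (2016) solve the STTRPSD by branch-and-cut. They express the two requirements on a trip by capacity constraints and path-elimination constraints. Their most effective additional cuts are capacitated multidepot combs, which exploit both requirements at once. An average root gap of 6.38% remains, and they propose looking for further inequalities. This raises the question of how far any efficient method can go when the two requirements act together.

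Each requirement alone permits good approximations. With symmetric costs, the traveling salesman problem (TSP) has a ratio slightly below $3/2$ (Karlin, Klein, and Oveis Gharan 2023). For capacitated routing from one depot, the bound of Haimovich and Rinnooy Kan (1985) has been improved to 2 for unit demands (Zhao and Xiao 2026), and Wang (2026) obtains $5/2$ for general demands. For many depots without capacities, the ratio is $1+1/\sqrt2$ (Zhao, Liu, and Xiao 2026), and $3/2$ in unweighted graphs (Dahlmeier et al. 2026).

For the MDVRP, Harks, König, and Matuschke (2013) obtain 4, and Zhao and Xiao (2026) obtain $10/3$ for unit demands and 3.792 in general. The published lower bounds that we know of all come from simpler problems. They are APX-hardness for unit demands (Asano et al. 1997) and the factor $3/2$ that general demands inherit from bin packing (Golden and Wong 1981).

With asymmetric costs, Svensson, Tarnawski, and Végh (2020) give a constant ratio for the TSP. Tour partitioning extends it to capacitated routing from one depot. For many depots without capacities, Christalla and Traub (2026) improve the logarithmic ratio of Friggstad (2013) to a constant. To our knowledge, it was open whether a constant ratio is possible with both capacities and many depots.

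We show that it is not, unless P = NP. For truck capacity $Q$, the approximation threshold of the asymmetric STTRPSD and MDVRP is $\Theta(\log Q)$, with a randomized algorithm as the upper bound. For symmetric costs and large constant $Q$, the same construction gives the lower bound $1+\ln2-\varepsilon$. It exceeds $3/2$ and uses only unit demands, so it separates both problems from the TSP without any help from bin packing. We also show that this constant is exact for the unit-demand MDVRP with fixed capacity when the algorithm may use a larger truck.

The idea is to hide a covering problem in a network whose only short cycles are prescribed rings. The capacity constraints make long trips uneconomical, and the path-elimination constraints force trips to be closed. A short closed trip must either go around whole rings or retrace its steps. Retracing costs a factor of two on two-way roads and is impossible on one-way roads.

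Section 2 defines the problems and states the results. Section 3 constructs the hard instances, and §4 gives the algorithms. Section 5 draws the consequences for branch-and-cut, and §6 concludes. The appendix proves the covering result on which §3 rests.

## 2. Model and Main Results

The node set is $V=\{0\}\cup V_d\cup V_c$, where 0 is the main depot, $V_d$ is the set of satellites, and $V_c$ is the set of $n$ customers. The costs $c_{ij}\ge0$ are rational and satisfy the triangle inequality. They are *symmetric* if $c_{ij}=c_{ji}$ for all $i,j$; in the *asymmetric* case this is not required. Customer $v$ has an integer demand $d_v$ with $1\le d_v\le Q$. The truck and trailer together can carry the total demand.

A *trip* is a cycle through one satellite and a nonempty set of customers whose total demand is at most $Q$. An MDVRP solution is a set of trips that serves each customer once. Any number of trips may use the same satellite. An STTRPSD solution also contains a first-level trip through 0 and all the satellites used. Both problems minimize total cost.

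We state the lower bounds for a decision problem that covers both. For integers $Q'\ge Q$ and a number $r>1$, the input of $\mathrm{Gap}(Q,Q',r)$ is a unit-demand instance and a number $L$. The task is to distinguish two cases:

1. The STTRPSD with capacity $Q$ has a solution of cost at most $L$.
2. Every MDVRP solution with capacity $Q'$ costs more than $rL$.

If this is NP-hard, then so is approximating either problem within $r$, even with a truck of capacity $Q'$.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $Q_0$ such that, for all fixed $Q'\ge Q\ge Q_0$, the problem $\mathrm{Gap}(Q,Q',1+\ln2-\varepsilon)$ is NP-hard with symmetric costs.*

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is $Q_0$ such that, for all fixed $Q'\ge Q\ge Q_0$, the problem $\mathrm{Gap}(Q,Q',(1-\varepsilon)\ln Q)$ is NP-hard with asymmetric costs.*

Both bounds pass to the capacitated location routing problem and the two-echelon vehicle routing problem, which contain the MDVRP and the STTRPSD, respectively.

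For the upper bounds, let $\kappa\le\min\{Q,n\}$ be the largest number of customers that fit in one trip.

**Theorem 3.** *The asymmetric STTRPSD and MDVRP, with arbitrary demands and with $Q$ part of the input, have randomized polynomial-time algorithms with expected ratio $O(1+\log\kappa)$.*

**Theorem 4.** *Fix $Q$ and $\varepsilon>0$. For the symmetric unit-demand MDVRP, a randomized polynomial-time algorithm finds a solution with capacity $2Q\lceil Q/\varepsilon\rceil$ whose expected cost is at most $1+\ln2+\varepsilon$ times the optimum with capacity $Q$.*

For fixed $Q$ all trips can be listed, and the greedy covering algorithm of Chvátal (1979) approximates the MDVRP within $1+\ln Q$. Theorem 2 therefore also determines the leading constant for the asymmetric MDVRP with fixed capacity.

## 3. Hard Instances

### 3.1. Set Systems Without Short Cycles

Let $\mathcal S$ be an indexed family of subsets of a ground set $U$. Its *incidence graph* joins each set to its elements. For $\mathcal C\subseteq\mathcal S$, write

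$$\operatorname{vol}(\mathcal C)=\sum_{S\in\mathcal C}|S|,\qquad \operatorname{unc}(\mathcal C)=\Big|U\setminus\bigcup_{S\in\mathcal C}S\Big|.$$

We need the hardness of covering (Feige 1998) with small sets (Trevisan 2001), in a form where the incidence graph has no short cycle. The proof is in the appendix.

**Proposition 1.** *Let $k\ge2$ be an integer and $\eta=1/k$. There is a constant $a=a(k)$ with the following property. Fix integers $\Gamma\ge2$, $Q\ge\Gamma^a$, $g\ge1$, and $t_0\ge1$. Then there are an integer $q\in[Q/4,Q/2]$ and a polynomial-time algorithm that maps each 3SAT formula to a set system $(U,\mathcal S)$ and an integer $t\ge t_0$ such that:*

*(a) $|U|\le qt$, each set has at most $Q$ elements, and each element lies in at most $Q$ sets.*

*(b) The incidence graph has no cycle of length at most $2g$.*

*(c) If the formula is satisfiable, then at most $t$ sets partition $U$.*

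*(d) If it is not, then every $\mathcal C\subseteq\mathcal S$ satisfies, with $\gamma=|\mathcal C|/t$,*

$$\operatorname{vol}(\mathcal C)\ge\big((1-\eta)\gamma q-\Gamma^a\big)t, \tag{1}$$

$$\operatorname{unc}(\mathcal C)\ge\big((1-\eta)^2e^{-\gamma/(1-\eta)^2}q-\Gamma^a\big)t\quad\text{if }\gamma\le\Gamma. \tag{2}$$

### 3.2. The Network

The truck and the trailer share one network. We cannot make the first-level trip cheap by placing the satellites close together, because the truck could use the same shortcuts. Instead, we let many distant sets share a satellite.

Given $Q$ and $g$, put

$$H=4gQ^2,\qquad C_0=H^{2g+1},\qquad t_0=4g(C_0+1).$$

Take a system from Proposition 1 and discard its empty sets. By (a), at most $Q^2t$ sets remain. The elements of $U$ become customers with unit demand.

We extend the incidence graph by attaching each set to one satellite, with at most $H$ sets per satellite. All degrees stay at most $H$, so at most $C_0$ nodes are within distance $2g$ of any node. While more than $C_0$ sets are unattached, attach to the current satellite an unattached set at distance greater than $2g$ from it. Start a new satellite when the current one has $H$ sets. Finally, give each remaining set its own satellite.

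The resulting graph $I$ still has no cycle of length at most $2g$. Moreover,

$$|V_d|\le \frac{Q^2t}{H}+1+C_0\le\frac{t}{2g}. \tag{3}$$

Now define a multigraph $G$ on $V$. For each set $S$, add a cycle through the elements of $S$ and its satellite, in any order. We call this cycle the *ring* of $S$. It has $|S|+1$ edges, and different rings have different edges. Ring edges will have cost at least one. Also join node 0 to every other node by an edge of cost $g$, usable in both directions.

The costs $c_{ij}$ are the shortest-path distances in $G$. By (3), a first-level trip through all satellites costs at most $t$.

**Lemma 1.** *Every cycle of $G$ that avoids node 0 and has at most $g$ edges is a ring.*

*Proof.* If all its edges belong to one ring, the cycle is that ring. Otherwise, let $v_1,\ldots,v_r$ be the nodes at which it changes rings, in cyclic order. They are distinct, and $2\le r\le g$. Let $S_i$ be the set whose ring is used from $v_i$ to $v_{i+1}$, with indices modulo $r$. Since $S_i\ne S_{i+1}$, the closed walk $v_1,S_1,v_2,\ldots,S_r,v_1$ in $I$ never immediately reverses an edge. It therefore contains a cycle of length at most $2r\le2g$, a contradiction. □

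We represent each trip by a closed walk in $G$ of the same cost. Call the trip *short* if it costs at most $g$, and *long* otherwise. A short trip avoids node 0 and uses at most $g$ edges.

### 3.3. Symmetric Costs

Set $g=2Q'$ and give every ring edge cost one.

**Proposition 2.** *For every MDVRP solution with capacity $Q'$ there is a family $\mathcal C\subseteq\mathcal S$ such that the solution costs at least $\operatorname{vol}(\mathcal C)+2\operatorname{unc}(\mathcal C)$.*

*Proof.* Consider a short trip $W$. The edges that it traverses an odd number of times form a subgraph with even degrees. This subgraph is an edge-disjoint union of cycles, all of which are rings by Lemma 1. Let $\mathcal C_W$ be the corresponding family of sets. These edges cost at least $\operatorname{vol}(\mathcal C_W)$.

Take a spanning tree of the subgraph traversed by $W$, rooted at the satellite of the trip. Let $v$ be a customer on $W$ that lies in no set of $\mathcal C_W$. The edge from $v$ to its parent belongs to none of those rings, so it is traversed at least twice. Different customers have different parent edges. Hence $W$ pays a further two units for each such customer.

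A long trip costs more than $2Q'$, so it pays at least two units for each customer it serves. Let $\mathcal C$ be the union of the families $\mathcal C_W$, and sum over all trips. □

*Proof of Theorem 1.* Apply Proposition 1 with $\Gamma=2$. If the formula is satisfiable, the rings of the partition in (c) give trips of capacity $Q$ and total cost at most $|U|+t$. With the first-level trip, the cost is at most $L=(q+2)t$.

Suppose the formula is unsatisfiable. Take any MDVRP solution with capacity $Q'$, let $\mathcal C$ be as in Proposition 2, and put $\gamma=|\mathcal C|/t$. If $\gamma\le2$, write $z=\gamma/(1-\eta)^2$. By (1) and (2), the cost is at least

$$\big((1-\eta)^3(z+2e^{-z})q-3\cdot2^a\big)t\ \ge\ \big((1-\eta)^3(1+\ln2)q-3\cdot2^a\big)t, \tag{4}$$

because $z+2e^{-z}$ is minimized at $z=\ln2$. If $\gamma>2$, inequality (1) alone gives the right-hand side of (4).

Choose $k$ so that $(1-\eta)^3(1+\ln2)>1+\ln2-\varepsilon$. This fixes $a$. Since $q\ge Q/4$, the right-hand side of (4) exceeds $(1+\ln2-\varepsilon)L$ for all sufficiently large $Q$. □

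### 3.4. Asymmetric Costs

Set $g=Q^2Q'$ and orient each ring as a directed cycle. In each ring, the arc leaving the satellite costs $Q^2$ and the other arcs cost one.

**Proposition 3.** *For every MDVRP solution with capacity $Q'$ there is a family $\mathcal C\subseteq\mathcal S$ such that the solution costs at least $Q^2(|\mathcal C|+\operatorname{unc}(\mathcal C))$.*

*Proof.* A short trip decomposes into directed cycles, which are rings by Lemma 1. Let $\mathcal C$ consist of the sets whose rings occur in short trips. Those trips cost at least $Q^2|\mathcal C|$ and serve only customers covered by $\mathcal C$. Every other customer is served by a long trip, which pays at least $g/Q'=Q^2$ per customer. □

*Proof of Theorem 2.* Choose $k$ so that $(1-\eta)^3>1-\varepsilon$, and put $\Gamma=\lfloor(1-\eta)^3\ln Q\rfloor$. For large $Q$ we have $\Gamma\ge2$ and $Q\ge\Gamma^a$, so Proposition 1 applies. If the formula is satisfiable, the rings of the partition and the first-level trip cost at most $L=(Q^2+Q+1)t$.

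Suppose the formula is unsatisfiable. If $|\mathcal C|\le\Gamma t$, then for large $Q$ inequality (2) gives

$$\operatorname{unc}(\mathcal C)\ge\big(\tfrac14(1-\eta)^2Q^{\eta}-\Gamma^a\big)t\ge\Gamma t.$$

Thus $|\mathcal C|+\operatorname{unc}(\mathcal C)\ge\Gamma t$ for every family $\mathcal C$. By Proposition 3, every MDVRP solution with capacity $Q'$ costs at least $Q^2\Gamma t$. For large $Q$ this exceeds $(1-\varepsilon)(\ln Q)L$. □

## 4. Approximation Algorithms

In this section OPT denotes the optimal MDVRP cost. Let

$$\rho_v=\min_{i\in V_d}(c_{iv}+c_{vi}),\qquad \rho(A)=\sum_{v\in A}\rho_v.$$

Every trip that serves $v$ costs at least $\rho_v$, so

$$\rho(V_c)\le\kappa\,\mathrm{OPT}. \tag{5}$$

### 4.1. The First-Level Trip

**Proposition 4.** *An $\alpha$-approximation for the TSP and a $\beta$-approximation for the MDVRP give an $(\alpha+2\beta)$-approximation for the STTRPSD. This holds for symmetric and for asymmetric costs.*

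*Proof.* Let $Z$ be the optimal STTRPSD cost. Since $\mathrm{OPT}\le Z$, we can compute trips of cost at most $\beta Z$. The truck's itinerary in an optimal solution is a closed walk through $\{0\}\cup V_c$, so we can also compute a tour of these nodes of cost at most $\alpha Z$.

The tour and the trips together form a connected Eulerian multigraph. Shortcut an Euler tour to node 0 and the satellites used. The result is a first-level trip of cost at most $(\alpha+\beta)Z$. □

The asymmetric TSP has a polynomial-time algorithm with constant $\alpha$ (Svensson, Tarnawski, and Végh 2020). It therefore suffices to prove Theorem 3 for the MDVRP.

### 4.2. Asymmetric Costs

When $Q$ is part of the input, finding the best trip for the greedy covering algorithm is itself hard. We instead merge customers along cycles that need not contain a satellite. The method combines the repeated cycle contraction of Frieze, Galbiati, and Maffioli (1982) with the random choice of representatives of Meyerson, Munagala, and Plotkin (2008).

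Customers with $\rho_v=0$ are served first, at no cost. We maintain a set $A$ of *active* customers. Each $v\in A$ represents a cluster that contains $v$, has total demand $w_v\le Q$, and lies on a closed walk already paid for. Initially every remaining customer is active and forms its own cluster. To *close* a cluster at one of its customers $v$, we add a round trip of cost $\rho_v$ to a satellite and shortcut the result to a trip. A closed cluster has no active customer.

A *candidate* is one of the following:

- a single active customer $v$, with cost $\rho_v$;
- a directed cycle $C$ through at least two distinct active customers such that $\sum_{v\in C}\lceil2nw_v/Q\rceil\le2n$, with cost $c(C)$.

The condition on $C$ implies $w(C)\le Q$, and it holds whenever $w(C)\le Q/2$. The *ratio* of a candidate is its cost divided by the sum of $\rho_v$ over its customers.

A candidate of minimum ratio within any subset of $A$ can be found in polynomial time. For a given $\lambda$, dynamic programming minimizes cost minus $\lambda$ times total $\rho$ over closed walks without loops whose rounded demand is at most $2n$. Here visits are counted with multiplicity. Such a walk decomposes into candidate cycles, and if its value is negative, so is that of one of the cycles. Binary search on $\lambda$ then finds the best cycle, which we compare with the single customers.

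One *round* of the algorithm has two steps.

1. While the unselected active customers carry more than half of $\rho(A)$, select a candidate of minimum ratio among them.
2. Close the cluster of each selected single customer. For each selected cycle $C$, pay for $C$ and merge its clusters. If $c(C)\ge\min_{v\in C}\rho_v$, close the merged cluster at a minimizer. Otherwise choose $v\in C$ with probability $w_v/w(C)$ as its only active customer.

The algorithm performs $\lceil\log_{6/5}\kappa\rceil$ rounds and then closes every remaining cluster at its active customer.

*Proof of Theorem 3.* Let $\mathcal T$ be an optimal set of trips. At the start of a round, put

$$\Phi=\sum_{T\in\mathcal T}c(T)\Big(1+\frac{4\,w(A\cap T)}{Q}\Big).$$

Set $w_v=0$ when $v$ is inactive. By the choice of representatives, the expectation of $w_v$ never increases. Hence $\mathbb E\,w(A\cap T)\le Q$ and $\mathbb E\,\Phi\le5\,\mathrm{OPT}$.

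Every $A'\subseteq A$ can be partitioned into candidates of total cost at most $\Phi$. Indeed, for each $T\in\mathcal T$, take the customers of $A'\cap T$ with $w_v>Q/4$ as single candidates. Divide the others into groups of demand at most $Q/2$, all but at most one of demand greater than $Q/4$. This gives at most $1+4w(A\cap T)/Q$ parts. Shortcutting $T$ makes each part a candidate of cost at most $c(T)$.

It follows that every selected candidate has ratio at most $2\Phi/\rho(A)$. The selected candidates are disjoint, so they cost at most $2\Phi$ in total. Closing merged clusters at most doubles this amount. Thus a round has expected cost at most $20\,\mathrm{OPT}$.

Next consider a selected cycle $C$ whose cluster stays open, and let $v$ minimize $\rho$ on $C$. Every $u\in C$ satisfies

$$\rho_u\le\rho_v+c_{vu}+c_{uv}\le\rho_v+c(C)<2\rho_v.$$

Since $C$ has at least two customers, its new representative carries at most two thirds of $\rho(C)$. The selected candidates carry at least half of $\rho(A)$, so each round multiplies $\rho(A)$ by at most $5/6$.

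By (5), closing the clusters after the last round costs at most OPT. The expected total is at most $(20\lceil\log_{6/5}\kappa\rceil+1)\,\mathrm{OPT}$. □

### 4.3. Symmetric Costs with a Larger Truck

The next algorithm mirrors Proposition 2: it buys some whole trips and reaches the other customers by doubled edges. Sampling routes and attaching the missed customers by a forest is the approach of Böhm et al. (2025) and Friggstad and Mömke (2025). The tree splitting follows Harks, König, and Matuschke (2013).

*Proof of Theorem 4.* List all trips of capacity $Q$, and solve

$$\min\Big\{\sum_Tc(T)x_T:\ \sum_{T\ni v}x_T\ge1\ \ \forall v\in V_c,\ x\ge0\Big\}.$$

Select each trip independently with probability $1-2^{-x_T}\le x_T\ln2$. The expected cost is at most $(\ln2)\,\mathrm{OPT}$, and each customer is missed with probability at most $1/2$. Let $A$ be the set of covered customers, and assign each of them to one selected trip containing it.

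Let $F(A)$ be the minimum cost of a spanning forest of $V_d\cup V_c$ in which each tree has exactly one node of $V_d\cup A$, its root. For $\theta\ge0$, consider the graph of all edges of cost at most $\theta$ on these nodes. Let $N_\theta(A)$ count its components that are disjoint from $V_d\cup A$. Kruskal's algorithm gives $F(A)=\int_0^\infty N_\theta(A)\,d\theta$. Each component without a satellite avoids $A$ with probability at most $1/2$. Therefore

$$\mathbb E\,F(A)\le F(\varnothing)/2\le\mathrm{OPT}/2.$$

Compute this forest and put $K=\lceil Q/\varepsilon\rceil$. While some node has at least $K$ proper descendants, take a deepest such node $u$. Each child subtree of $u$ has at most $K$ nodes, so some of them together contain between $K$ and $2K$ customers. Remove these subtrees and their edges to $u$. Serve their customers in one trip by doubling the removed edges and adding a round trip from the customer with smallest $\rho_v$. By (5), all these round trips cost at most $\rho(V_c)/K\le\varepsilon\,\mathrm{OPT}$.

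Each remaining tree has at most $K$ nodes. Double its edges. If its root is a satellite, it gives a separate trip. Otherwise, splice it into the trip to which its root is assigned. Every trip now serves at most $2QK$ customers, and the expected cost is at most $(\ln2+1+\varepsilon)\,\mathrm{OPT}$. □

## 5. Consequences for Branch-and-Cut

Theorem 1 limits every lower bound that can be computed in polynomial time. It also limits cuts that are hard to separate, as is the case for the comb inequalities of the TSP (Finet and Drouin-Touchette 2026). The argument is that of Karp and Papadimitriou (1982).

Consider a formulation of the STTRPSD with polynomially many variables. Call a family of constraints *certifiable* if it meets two conditions. First, some optimal solution satisfies all its members. Second, each member has polynomial encoding length and a certificate of membership that can be checked in polynomial time.

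For unit demands, the constraints of Belenguer et al. (2016), including their optimality cuts, form such a family. Their bin packing bounds reduce to $\lceil|S|/Q\rceil$, and the sets that define an inequality serve as its certificate.

**Corollary 1.** *Assume NP ≠ coNP. Fix $\varepsilon\in(0,1/2)$, a certifiable family, and a polynomial bound on tree size. There are symmetric unit-demand instances, with optimal cost $Z>0$, on which no branch-and-cut tree within that bound, using this family and branching on variables, proves a lower bound above $Z/(1+\ln2-\varepsilon)$.*

*Proof.* Suppose otherwise, and apply the reduction of Theorem 1. For every unsatisfiable formula, some tree of polynomial size proves a lower bound greater than $L$. The bound or infeasibility at each leaf has a linear programming certificate of polynomial size, which uses polynomially many constraints. For a satisfiable formula no such tree exists. Unsatisfiability would therefore be in NP. □

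For small $\varepsilon$, the relative gap $(Z-LB)/Z$ on these instances exceeds 40%. With asymmetric costs, the same argument and Theorem 2 give gaps arbitrarily close to 100%.

## 6. Conclusions and Future Work

Capacity constraints and path-elimination constraints together create an obstacle to approximation that the TSP does not have. With symmetric costs they force a ratio of at least $1+\ln2$ unless P = NP. With asymmetric costs, each requirement alone permits a constant ratio, whereas their combination has threshold $\Theta(\log Q)$.

The exact symmetric threshold remains open. Theorem 4 uses a larger truck and concerns only the MDVRP, and the known ratios with the original capacity are well above 1.693. The best asymmetric ratio as a function of $n$ alone is also not determined here.

Our lower bounds need many satellites and a large constant capacity. They do not apply to a single depot or to Euclidean instances. They suggest that a proof of small gaps for branch-and-cut will have to use properties of this kind.

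## Appendix. Proof of Proposition 1

The reduction starts from Feige's (1998) construction, in a form close to that of Cohen-Addad et al. (2019). We replace every set by many copies and sample the elements. Such sampling is used by Trevisan (2001) to bound degrees and by Feder and Vardi (1998) to remove short cycles. Here it is applied to a template of constant size, so the reduction is deterministic.

We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998), with the regularity provided by Feige (1998).

**Label cover theorem.** *There is a constant $b$ such that, for each fixed $\delta\in(0,1/2]$, a 3SAT formula can be transformed in polynomial time into a simple bipartite graph on $X\cup Y$, an alphabet $\Sigma$, and a map $\pi_{xy}:\Sigma\to\Sigma$ for each edge $xy$. All nodes of $X$ have degree $D_X$ and all nodes of $Y$ have degree $D_Y$. The numbers $D_X$, $D_Y$, and $|\Sigma|$ depend only on $\delta$ and are at most $\delta^{-b}$. If the formula is satisfiable, some labeling $\sigma:X\cup Y\to\Sigma$ satisfies $\pi_{xy}(\sigma(x))=\sigma(y)$ on every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.*

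### A.1. Parameters and Random Elements

Put

$$\Lambda=2k^2\Gamma,\qquad \delta=\frac1{2k^3\Lambda^2},\qquad s=D_Y|\Sigma|.$$

Since $1/\delta=8k^7\Gamma^2$, we can choose $a=a(k)$ such that $\Gamma^a\ge400ks^2D_X$ for all $\Gamma\ge2$. Set $B=\lfloor Q/(2D_X)\rfloor$ and $q=D_XB$. Then $B\ge100s$ and $Q/4\le q\le Q/2$.

Let $N\ge t_0$ be a large constant, to be chosen in Lemma 3. The sets of our system are indexed by the triples $(x,\alpha,j)\in X\times\Sigma\times\{1,\ldots,N\}$, and $t=N|X|$.

A *random element at $y\in Y$* is defined by the following independent uniform choices:

- neighbors $x_1,\ldots,x_k$ of $y$, with repetition allowed;
- a function $h:\Sigma\to\{1,\ldots,k\}$;
- an index $j(x,\alpha)\in\{1,\ldots,N\}$ for every pair $(x,\alpha)$.

The element belongs to the set $(x,\alpha,j)$ exactly when $x$ is adjacent to $y$ and

$$x=x_{h(\pi_{xy}(\alpha))},\qquad j=j(x,\alpha). \tag{6}$$

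It belongs to at most $s$ sets. For $x$ adjacent to $y$, it belongs to a given set $(x,\alpha,j)$ with probability $1/(D_YN)$.

**Lemma 2.** *Let $\mathcal C$ be a family of $\gamma t$ sets. Choose $y$ uniformly, take a random element at $y$, and let $m$ be the number of members of $\mathcal C$ containing it. Then $\mathbb E\,m=\gamma$. If the formula is unsatisfiable and $\gamma\le\Gamma$, then*

$$\Pr[m=0]\ge(1-\eta)e^{-\gamma/(1-\eta)^2}.$$

*Proof.* Each set contains the element with probability $D_X/(|Y|D_YN)=1/t$. This proves the first claim.

For the second, define the lists $L_x=\{\alpha:(x,\alpha,j(x,\alpha))\in\mathcal C\}$. Each $x_i$ is uniform on $X$ and independent of the lists, so $\mathbb E|L_{x_i}|=\gamma$. Call an outcome *good* if all lists $L_{x_i}$ have size at most $\Lambda$ and the $k$ projections $\pi_{x_iy}(L_{x_i})$ are pairwise disjoint. This event does not depend on $h$.

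By Markov's inequality, some $L_{x_i}$ is too large with probability at most $k\Gamma/\Lambda=\eta/2$.

Now fix all the lists. Let $p$ be the probability that two independent neighbors of a uniform $y$ have lists of size at most $\Lambda$ with intersecting projections. Label each $x$ by a uniform member of $L_x$. Independently, label each $y$ by choosing a uniform neighbor and projecting a uniform member of its list. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $p/\Lambda^2$, so $p\le\Lambda^2\delta$. A union bound over pairs of indices contributes at most $k^2\Lambda^2\delta=\eta/2$. Hence the outcome is good with probability at least $1-\eta$.

By (6), $m=0$ exactly when, for every $i$, the function $h$ avoids the value $i$ on $\pi_{x_iy}(L_{x_i})$. For a good outcome this has probability at least $(1-\eta)^\ell$, where $\ell=\sum_i|L_{x_i}|$. Also $\mathbb E[\ell\mid\text{good}]\le k\gamma/(1-\eta)$. Jensen's inequality and $-\ln(1-\eta)\le\eta/(1-\eta)$ give

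$$\Pr[m=0]\ge(1-\eta)(1-\eta)^{k\gamma/(1-\eta)}\ge(1-\eta)e^{-\gamma/(1-\eta)^2}.\qquad\square$$

### A.2. The Template

Color $X$ greedily with $D_XD_Y$ colors so that nodes with a common neighbor have different colors. Do the same for $Y$. The *type* of $y$ consists of its color and the pairs (color of $x$, $\pi_{xy}$) for its neighbors $x$. The number $\tau$ of possible types depends only on $k$ and $\Gamma$.

The sets of the template are indexed by (color, $\alpha$, $j$). When the neighbors of $y$ are replaced by their colors, the distribution of a random element at $y$ depends only on its type. Each type involves $sN$ template sets. Put $M=ND_YB$, and define

$$f_0(m)=\mathbf 1[m=0],\qquad f_1(m)=m/s\qquad(0\le m\le s).$$

**Lemma 3.** *For sufficiently large $N$, one can choose at most $M$ elements of each type, each a possible outcome of the random choice above, such that:*

*(i) Each template set contains at most $2B$ elements of each type.*

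*(ii) The incidence graph of the template has no cycle of length at most $2g$.*

*(iii) For each type, each family of its $sN$ sets, and each $f\in\{f_0,f_1\}$,*

$$\sum_e f(m(e))\ge(1-\eta)M\,\mathbb E f(m)-3ksN. \tag{7}$$

*Here $e$ ranges over the chosen elements of that type, $m(e)$ counts the members of the family containing $e$, and the expectation is over a random element of that type.*

*Proof.* Sample $M$ independent elements of each type. We bound three kinds of failure.

First, let $W$ be a sum of independent variables in $[0,1]$ with mean $\mu$. Then $\mathbb E e^{-\eta W}\le e^{-(1-e^{-\eta})\mu}\le e^{-\eta(1-\eta)\mu}$. Markov's inequality gives

$$\Pr[W\le(1-\eta)\mu-2ksN]\le e^{-2sN}.$$

There are $2\tau\,2^{sN}$ choices of type, family, and function. Thus (7) holds for all of them, with $2ksN$ in place of $3ksN$, except with probability at most $2\tau e^{-N}$.

Second, call an element *crowded* if it belongs to a set with more than $2B$ elements of its type. For any set containing a given element, the number of other elements of that type in the set is binomial with mean at most $B$. By the Chernoff bound, the element is crowded with probability at most $se^{-B/3}$. Since $D_Y\le s\le B/100$, the expected number of crowded elements of a type is at most $ND_YBse^{-B/3}\le N/2$. The types are sampled independently. With probability at least $2^{-\tau}$, therefore, every type has at most $N$ crowded elements.

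Third, an element belongs to two specified distinct sets with probability at most $N^{-2}$. The template has $O(N)$ sets and elements, where the hidden constant does not depend on $N$. For each $r\le g$ there are $O(N^{2r})$ possible cycles of length $2r$, and each is present with probability at most $N^{-2r}$. The expected number of elements on these cycles is thus $O(1)$. More than $N$ such elements occur with probability $O(1/N)$.

For large $N$, the first and third failure probabilities sum to less than $2^{-\tau}$. Some sample therefore avoids all three failures. Delete its crowded elements and its elements on short cycles. This removes at most $2N\le ksN$ elements of each type, and (i)–(iii) follow. □

The template depends only on $k,\Gamma,Q,g,t_0$. It is a fixed finite object and can be built into the reduction.

### A.3. The Set System

For each $y\in Y$, place in $U$ a new copy of every template element of the type of $y$. Its memberships are obtained by replacing each color with the neighbor of $y$ that has that color. This takes polynomial time. We verify the four parts of Proposition 1.

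*(a)* We have $|U|\le|Y|M=qt$. Each element lies in at most $s\le Q$ sets. By Lemma 3(i), each set has at most $2BD_X\le Q$ elements.

*(b)* Map each element to its template element and each set $(x,\alpha,j)$ to (color of $x$, $\alpha$, $j$). This map preserves incidences. It is injective on the sets containing an element, because the neighbors of $y$ have different colors. It is injective on the elements of a set, because the neighbors of $x$ have different colors and hence different types.

A cycle therefore maps to a closed walk of the same length that never immediately reverses an edge. That walk contains a cycle of the template, so its length exceeds $2g$ by Lemma 3(ii).

*(c)* Let $\sigma$ satisfy every edge, and take the $t$ sets $(x,\sigma(x),j)$. By (6), an element at $y$ lies in exactly one of them, namely the one with $x=x_{h(\sigma(y))}$ and $j=j(x,\sigma(x))$.

*(d)* For each $y$, apply (7) to the members of $\mathcal C$ whose first coordinate is adjacent to $y$. Sum over $y$, using $|Y|M=qt$ and $|Y|N\le D_Xt$. This gives

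$$\sum_{e\in U}f(m(e))\ge\big((1-\eta)q\,\mathbb E f(m)-3ksD_X\big)t,$$

where the expectation is now that of Lemma 2. The left-hand side equals $\operatorname{unc}(\mathcal C)$ for $f=f_0$ and $\operatorname{vol}(\mathcal C)/s$ for $f=f_1$. Since $3ks^2D_X\le\Gamma^a$, Lemma 2 yields (1) and (2). □
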